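# Sharp orders of averaging for Mazur convergence in set-valued integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under weak compactness hypotheses, Castaing and Saadoune obtained almost everywhere convergent convex combinations of bounded sequences of convex weakly compact random sets. We measure the complexity of such combinations by the Schreier hierarchy. For each integer $k\ge1$ we construct a reflexive space in which order $k$ suffices for bounded sequences of vectors, but not for bounded sequences of random vectors. This lower bound is exact: if order $\xi$ suffices for the weakly convergent sequences of a separable Banach space $E$, then order $1+\xi$ suffices for those of $L^1_E(\mu)$ and in the set-valued theorems. When $E^*$ is separable, we also show that the order needed for Hausdorff convergence of compact convex sets to a compact limit is governed by the Szlenk index.

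*Mathematics Subject Classification.* 46E40, 46B20, 28B20, 60B12.

*Key words and phrases.* Banach–Saks property, Komlós, linear topology, Mazur, multifunction, repeated averages, Schreier families, Szlenk index.

## 1. Introduction

Let $E$ be a separable Banach space and $(X_n)$ a bounded sequence in the space $\mathcal L^1_{cwk(E)}(\mu)$ of integrably bounded multifunctions with convex weakly compact values. Castaing and Saadoune [8, Theorems 3.2 and 3.3] proved, under weak compactness assumptions, that

(∗) *some convex combinations $\widetilde X_n\in co\{X_m:m\ge n\}$ converge almost everywhere in the linear topology $\tau_L$.*

The coefficients come from Mazur's lemma and are left unspecified. For arithmetic means, the same paper obtains only the convergence of support functions [8, Propositions 5.3 and 5.4]. We ask how simple the combinations in (∗) can be.

The natural scale is that of Argyros, Mercourakis and Tsarpalias [6]. A combination has *order* $\xi$ if its set of indices belongs to the Schreier family $\mathcal S_\xi$. Order $0$ means taking a subsequence, order $1$ corresponds to arithmetic means, order $2$ to means of means, and so on through the countable ordinals. Say that $E$ has property $(M_\xi)$ if Mazur's lemma holds in $E$ with combinations of order $\xi$. Thus $(M_1)$ is the weak Banach–Saks property.

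Constant singletons show that $(M_\xi)$ is necessary for (∗) to hold with order $\xi$. For $\xi=1$ it is known not to be sufficient. Aldous [1] showed that the weak Banach–Saks property does not pass from $c_0$ to its Bochner spaces, and Bourgain (see [12]) and Schachermayer [18] found reflexive examples; see also [10]. We know of no earlier bound on the order that is needed instead, even when $E$ has the Banach–Saks property.

In Section 3 we construct, for every integer $k\ge1$, a reflexive space with $(M_k)$ in which (∗) fails with order $k$ (Theorem 3.1). The construction extends Schachermayer's. Our main result is that no example can be worse. In Section 4 we prove a random version of Pták's lemma by a transfinite coupling argument (Theorem 4.4). In Section 5 we deduce that
$$E\text{ has }(M_\xi)\quad\Longrightarrow\quad L^1_E(\mu)\text{ has }(M_{1+\xi})$$
(Theorem 5.3). In such a space, under the hypotheses of [8], (∗) holds for the repeated averages of order $1+\xi$ along all infinite subsets of a suitable set of indices (Theorem 5.5). So means of means always suffice in a Banach–Saks space, and nothing is lost when $\xi$ is infinite.

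In Section 6 we show that the linear topology cannot be replaced here by the Hausdorff distance, even for polytopes. In every space with separable dual, the Szlenk index gives a lower bound for the order (Theorem 6.1). We also bound the loss of order in passing from a weakly compact set to its convex hull (Theorem 6.2). This shows that the example of Lopez-Abad, Ruiz and Tradacete [13] is extremal.

## 2. Notations and terminology

Throughout, $E\ne\{0\}$ is a separable real Banach space, $B$ and $B^*$ are the closed unit balls of $E$ and $E^*$, and $(\Omega,\mathcal F,\mu)$ is a complete probability space. We put $\mathbb N=\{1,2,\dots\}$. The first infinite ordinal is $\omega_0$, and $\xi$ is a countable ordinal.

Let $cwk(E)$ be the set of nonempty convex weakly compact subsets of $E$. We write $\delta^*(\cdot,C)$ for the support function, $H$ for the Hausdorff distance, and $|C|=H(C,\{0\})$. A sequence $(C_n)$ converges to $C$ in $\tau_L$ if the support functions and the distance functions converge pointwise. Since
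$$\operatorname{dist}(x,C)=\sup_{x^*\in B^*}[\langle x^*,x\rangle-\delta^*(x^*,C)],$$
it is enough that the support functions converge and that each point of $C$ is a norm limit of points $x_n\in C_n$.

A sequence $(X_n)$ in $\mathcal L^1_{cwk(E)}(\mu)$ is *bounded*, or *uniformly integrable*, if $(|X_n|)$ is so in $L^1_{\mathbb R}(\mu)$. It is *tight* if for each $\varepsilon>0$ there is a measurable $\Gamma:\Omega\to cwk(E)$ with $\sup_n\mu\{X_n\not\subset\Gamma\}\le\varepsilon$. It *converges weakly* to $X_\infty$ if $\int\delta^*(h,X_n)\,d\mu\to\int\delta^*(h,X_\infty)\,d\mu$ for all $h\in L^\infty_{E^*}(\mu)$.

The Schreier families [2] consist of finite subsets of $\mathbb N$ and contain $\emptyset$. They are defined as follows.

- $\mathcal S_0$ consists of the sets with at most one element.
- $\mathcal S_{\zeta+1}$ consists of the unions of successive sets $F_1<\dots<F_p$ in $\mathcal S_\zeta$ with $p\le\min F_1$.
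- For a limit ordinal $\xi$, one fixes successor ordinals $\xi_p\uparrow\xi$. Then $F\in\mathcal S_\xi$ if $F\in\mathcal S_{\xi_p}$ for some $p\le\min F$.

These families are *hereditary* (closed under taking subsets) and *spreading* (closed under moving elements to the right).

For a hereditary family $\mathcal G$, possibly empty, put
$$\mathcal G'=\{t:\ t\cup\{i\}\in\mathcal G\text{ for infinitely many }i\}.$$
Define $\mathcal G^{(\alpha)}$ by iteration, taking intersections at limit ordinals. These families are hereditary and decrease with $\alpha$, and the operation commutes with finite unions. It is known that $\mathcal S_\xi^{(\omega_0^\xi)}=\{\emptyset\}$ [2]. For $t\in\mathcal S_\xi$, let $\rho(t)$ be the largest $\alpha$ with $t\in\mathcal S_\xi^{(\alpha)}$. The derived families are spreading, so
$$\rho(\emptyset)=\omega_0^\xi,\qquad \rho(t\cup\{j\})<\rho(t)\quad\text{if } t<\{j\}\text{ and }t\cup\{j\}\in\mathcal S_\xi.\tag{2.1}$$

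Let $\mathcal S_\xi[\mathcal S_1]$ be the family of unions of successive members of $\mathcal S_1$ whose minima form a member of $\mathcal S_\xi$. By [14, Proposition 3.2], there are $m_1<m_2<\cdots$ such that
$$\{m_j:j\in F\}\in\mathcal S_{1+\xi}\quad\text{for every }F\in\mathcal S_\xi[\mathcal S_1].\tag{2.2}$$

A *weight* is a finitely supported probability $a$ on $\mathbb N$. It has *order* $\xi$ if its support is in $\mathcal S_\xi$, and it is *beyond* $m$ if its support lies in $[m,\infty)$. A *block sequence* is a sequence of weights with successive supports. For a sequence $x=(x_n)$ of vectors or sets, put $a\cdot x=\sum_na(n)x_n$.

A subset $W$ of a Banach space, possibly the whole space, has **property $(M_\xi)$** if
$$\inf\{\|a\cdot x-x_\infty\|:\ a\text{ of order }\xi\}=0$$
whenever $(x_n)\subset W$ converges weakly to $x_\infty$. By spreading, the weights may then be taken beyond any given index. Property $(M_{\xi+1})$ is the weak $\xi$-Banach–Saks property of [6, 19].

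For each infinite $L\subset\mathbb N$, the *repeated averages* $(\xi^L_n)_n$ of [6] form an explicit block sequence of weights of order $\xi$ whose supports partition $L$. Those of order $\zeta+1$ are arithmetic means of consecutive averages of order $\zeta$. We use three facts, for $\xi\ge1$ [5, Section 2 and Theorem 1.6].

- (R1) The coefficients of $\xi_n^L$ are at most $1/\min\operatorname{supp}\xi_n^L$.
- (R2) A block sequence consisting of repeated averages of order $\xi$ equals $(\xi_n^L)_n$, where $L$ is the union of its supports.
- (R3) Let $(x_n)$ be weakly null. Either it has a subsequence $(y_n)$ and there is $c>0$ with $\|\sum_{n\in F}c_ny_n\|\ge c\sum_{n\in F}|c_n|$ for all $F\in\mathcal S_\xi$ and all scalars $c_n$, or every infinite set contains an infinite $N$ such that $\|\xi_n^L\cdot x\|\to0$ for all infinite $L\subset N$.

**Lemma 2.1.** *Let $\xi\ge1$, let $Z$ be a Banach space with $(M_\xi)$, and let $M\subset\mathbb N$ be infinite. Suppose that $(z_n^j)_{n\in M}$ converges weakly to $z^j_\infty$ in $Z$ for each $j\in\mathbb N$. Then there is an infinite $N\subset M$ such that $\sum_n\|\xi_n^L\cdot z^j-z^j_\infty\|<\infty$ for all $j$ and all infinite $L\subset N$.*

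*Proof.* Consider one sequence. Subtract its limit and extend it by $0$ outside $M$. Property $(M_\xi)$ excludes the first alternative of (R3), so the second gives a set $N\subset M$. By (R2), the norms $\|\xi_n^L\cdot z\|$ with $L\subset N$ tend to $0$ uniformly as $\min\operatorname{supp}\xi_n^L\to\infty$. Thinning $N$ makes them at most $2^{-n}$. For countably many sequences, diagonalize and apply (R2) to the tails of $(\xi_n^L)_n$. □

We also recall Maurey's lemma [16].

**Lemma 2.2.** *Let $A$ be a set of vectors of norm at most $C$ in a Hilbert space, and let $g\in\overline{co}\,A$. For every $p$ there are $g_1,\dots,g_p\in A$, not necessarily distinct, with $\|g-\frac1p\sum g_i\|\le2C/\sqrt p$.*

## 3. A lower bound for the order of Mazur convergence

The first family used below is modelled on the admissible sets of Schachermayer [18], and the norm is of Baernstein's type [7].

**Theorem 3.1.** *Let $k\ge1$ be an integer and let $\mu$ be nonatomic. There are a separable reflexive space $E_k$ with property $(M_k)$ and independent simple functions $u_n:\Omega\to E_k$ with the following properties. For every $\omega$, the sequence $(u_n(\omega))$ is normalized and weakly null. For every weight $a$ of order $k$ beyond $m$,*
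$$\mu\{\|a\cdot u\|<1\}\le\sum_{n\ge m}n^22^{-n}.\tag{3.1}$$
*Consequently, if $X_n=\{u_n\}$ and each $a_n$ is a weight of order $k$ beyond $n$, then $(a_n\cdot X)$ diverges in $\tau_L$ almost everywhere.*

Since $E_k$ is reflexive, $(X_n)$ satisfies the hypotheses of Theorems 3.2, 3.3 and 5.1 of [8].

*Proof. Step 1. The space.* Let $\Delta=\bigcup_{n\ge1}\{0,1\}^n$. The length $|\sigma|$ of a node $\sigma$ is called its level. For a nonempty finite $A\subset\Delta$, let $l(A)$ be the least level occurring in $A$. Write $A<A'$ if every level in $A$ is smaller than every level in $A'$.

Let $\mathcal A_1$ consist of the finite sets $A$ on which the restriction map $\sigma\mapsto\sigma|l(A)$ is injective. Let $\mathcal A_{j+1}$ consist of the sets $A$ that are unions of at most $l(A)$ members of $\mathcal A_j$. We include the empty set in each family. These families are hereditary and increase with $j$.

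For finitely supported $x:\Delta\to\mathbb R$, put
$$A(x)=\sum_{\sigma\in A}|x(\sigma)|,\qquad |x|_j=\sup_{A\in\mathcal A_j}A(x),\qquad \|x\|=\sup\Big(\sum_iA_i(x)^2\Big)^{1/2},$$
the last supremum being over $A_1<A_2<\cdots$ in $\mathcal A_k$. Let $E_k$ be the completion for $\|\cdot\|$. The unit vectors $e_\sigma$ form a normalized $1$-unconditional basis. It is boundedly complete, because $\|y+z\|^2\ge\|y\|^2+\|z\|^2$ when $\operatorname{supp}y<\operatorname{supp}z$.

Let $\|x_n\|\le1$. We shall find $x\in E_k$ which is a norm limit of combinations of $(x_n)$ of order $k$ beyond any given index. This gives $(M_k)$. It also shows that decreasing sequences of nonempty bounded closed convex sets have nonempty intersection, so that $E_k$ is reflexive by Šmulian's criterion.

By spreading we may pass to subsequences. We may therefore assume that $(x_n)$ converges coordinatewise to some $x\in E_k$ and, by a gliding hump argument, that $\|x_n-x-y_n\|\to0$. Here $\|y_n\|\le1$ and $y_n$ is supported on the levels in $(h_{n-1},h_n]$, for some $h_0<h_1<\cdots$.

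*Step 2. After passing to a subsequence,*
$$\sum_nA(y_n)\le3\quad\text{for all }A\in\mathcal A_1.\tag{3.2}$$
Put $c_n(\tau)=\max\{|y_n(\sigma)|:\sigma\text{ extends }\tau\}$. Choosing one extension of each node of level $m$ gives a member of $\mathcal A_1$. Hence $\sum_{|\tau|=m}c_n(\tau)\le1$. We may assume that $c_n\to c$ pointwise and that
$$\sum_{|\tau|\le h_{n-1}}|c_n(\tau)-c(\tau)|\le2^{-n}.$$

Let $A\in\mathcal A_1$ and $m=l(A)$. The indices with $h_n<m$ contribute nothing to (3.2). At most one index satisfies $h_{n-1}<m\le h_n$, and it contributes at most $1$. For the other indices,
$$A(y_n)\le2^{-n}+\sum_{\sigma\in A\cap\operatorname{supp}y_n}c(\sigma|m).$$
The nodes $\sigma|m$, $\sigma\in A$, are distinct, and $\sum_{|\tau|=m}c(\tau)\le1$. This proves (3.2).

*Step 3. For $1\le j\le k$, $\varepsilon>0$ and $m\in\mathbb N$, there is a weight $a$ of order $j$ beyond $m$ with $\max a\le\varepsilon$ and $|a\cdot y|_j\le\varepsilon$.*

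For $j=1$, take the uniform weight on $\{p,\dots,2p-1\}$ with $p$ large and use (3.2).

Assume the claim for some $j<k$, and let $p\ge m$. Choose successive weights $a_1,\dots,a_p$ of order $j$ beyond $p$ so that, with $z_i=a_i\cdot y$ and $\bar h_i=h_{\max\operatorname{supp}a_i}$,
$$|z_i|_j\le2^{-i}/\bar h_{i-1}\qquad(i\ge2).$$
Let $A\in\mathcal A_{j+1}$, and let $i_0$ be the first index, if any, with $A(z_{i_0})\ne0$. Then $A(z_{i_0})\le1$ and $l(A)\le\bar h_{i_0}$. It follows that $A(z_i)\le2^{-i}$ for $i>i_0$. The weight $a=\frac1p\sum a_i$ therefore has order $j+1$ and satisfies $\max a\le1/p$ and $|a\cdot y|_{j+1}\le2/p$.

*Step 4. The norm estimate.* Take $a$ from Step 3 with $j=k$. Put $z=a\cdot y$, and let $A_1<A_2<\cdots$ belong to $\mathcal A_k$. The sets $A_i$ that meet the support of only one $y_n$ contribute at most $\sum_na(n)^2\le\varepsilon$ to $\sum_iA_i(z)^2$.

Each $\operatorname{supp}y_n$ is met by at most two of the other sets $A_i$. The numbers $A_i(z)$ for those sets thus have sum at most $2$, and each is at most $\varepsilon$. Hence $\|z\|^2\le3\varepsilon$, which proves the assertion of Step 1.

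*Step 5. The random vectors.* Let $\sigma_n$ be independent and uniformly distributed on $\{0,1\}^n$, and put $u_n=e_{\sigma_n}$. By reflexivity, $u_n(\omega)\to0$ weakly.

Write $\sigma(F)=\{\sigma_n:n\in F\}$. If $F\in\mathcal S_1$ and $n=\min F$, then
$$\mu\{\sigma(F)\notin\mathcal A_1\}\le\binom n22^{-n}.$$
Induction on $j$ gives $\mu\{\sigma(F)\notin\mathcal A_j\}\le\sum_{n\in F}n^22^{-n}$ for $F\in\mathcal S_j$. When $\sigma(\operatorname{supp}a)\in\mathcal A_k$, we have $\|a\cdot u\|=1$. This proves (3.1).

Finally, (3.1) gives $\limsup_n\|a_n\cdot u\|=1$ almost everywhere, while the only possible $\tau_L$-limit of $a_n\cdot X$ is $\{0\}$. □

**Remark.** For $k=0$, the Rademacher functions with $E=\mathbb R$ show the corresponding loss.

## 4. A random version of Pták's lemma

The difficulty in proving an upper bound is that the good combinations of $(u_n(\omega))$ depend on $\omega$. We shall choose a random subsequence adapted to $\omega$ in such a way that the law of each of its indices is independent of $\omega$. Integrating out this choice then gives constant coefficients.

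We write $\mathbf E$ for expectation. A *random hereditary family* $\mathcal G$ is one for which each set $\{t\in\mathcal G\}$ is an event. Its derivatives of countable order are then random hereditary families too. For a weight $a$, put $a[\mathcal G]=\sup_{t\in\mathcal G}a(t)$, with $\sup\emptyset=0$. For a constant family, the next lemma is an ordinal form of Pták's lemma [17], of the kind proved in [5, 6].

**Lemma 4.1.** *Suppose that $\mathcal G^{(\omega_0^\xi)}$ is almost surely empty. For all $\varepsilon>0$ and $m$, there is a weight $a$ of order $\xi$ beyond $m$ with $\mathbf E\,a[\mathcal G]\le\varepsilon$.*

*Proof.* We use induction on $\xi$. If $\xi=0$, the probability that $\{i\}\in\mathcal G$ tends to $0$, and a Dirac weight suffices.

A hereditary family is empty exactly when it does not contain $\emptyset$. For $\xi>0$, it follows that almost surely $\mathcal G^{(\alpha)}$ is empty for some $\alpha<\omega_0^\xi$. Replacing $\mathcal G$ by the empty family on an event of small probability, we may assume that $\alpha$ is constant. If $\xi$ is a limit ordinal, choose $p$ with $\alpha\le\omega_0^{\xi_p}$ and apply the induction hypothesis beyond $\max(m,p)$.

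Let $\xi=\zeta+1$, and put $\mathcal G_j=\mathcal G^{(\omega_0^\zeta\cdot j)}$. Some $\mathcal G_q$ is almost surely empty. For $s\in\mathcal G$, let $j(s)<q$ be the largest $j$ with $s\in\mathcal G_j$, and put
$$\mathcal G^s=\{t:s\cup t\in\mathcal G_{j(s)}\}.$$
For $s\notin\mathcal G$, let $\mathcal G^s$ be empty. The derivative of order $\omega_0^\zeta$ of $\mathcal G^s$ is empty, since for $s\in\mathcal G$ it equals $\{t:s\cup t\in\mathcal G_{j(s)+1}\}$.

Fix $p\ge m$. Choose successive weights $a_1,\dots,a_p$ of order $\zeta$ beyond $p$ with $\mathbf E\,a_i[\mathcal K_i]\le1/p$, where
$$\mathcal K_i=\bigcup\Big\{\mathcal G^s:\ s\subset\bigcup_{l<i}\operatorname{supp}a_l\Big\}.$$
Given $t\in\mathcal G$, put $s_i=t\cap\bigcup_{l\le i}\operatorname{supp}a_l$. The integers $j(s_i)$ are nonincreasing and drop fewer than $q$ times. When $j(s_i)=j(s_{i-1})$, we have $s_i\in\mathcal K_i$, and so $a_i(t)\le a_i[\mathcal K_i]$. Thus $a=\frac1p\sum a_i$ has order $\xi$ and satisfies $\mathbf E\,a[\mathcal G]\le(q+1)/p$. □

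We now set up the coupling. Fix a countable set $D$ of weights. For a countable set $I$, give $\Omega_I=\Omega\times[0,1)^I$ the completed product measure, and write its points as $z=(\omega,\theta)$. Objects defined on $\Omega_I$ are also regarded as defined on every larger product.

A *kernel* on $\Omega_I$ is a family $\kappa=(\kappa_d)_{d\in D}$ of nonnegative measurable functions with sum $1$, only finitely many of them nonzero, such that
$$\lambda_d=\int\kappa_d(\omega,\theta)\,d\theta\quad\text{is almost everywhere constant in }\omega.$$
The *support* of $\kappa$ is the support in $\mathbb N$ of the weight $\sum_d\lambda_dd$. An average of kernels is a kernel.

A *test* is a family $T=(T_d)_{d\in D}$ of events, where $T_d$ is thought of as the event on which $d$ fails. Put
$$\kappa(T)=\sum_d\mathbf E(\kappa_d1_{T_d}).$$
A sequence $(d_i)$ *passes* a family $\mathcal T$ of tests at $z$ if, for each $T\in\mathcal T$, we have $z\notin T_{d_i}$ for all large $i$.

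The family $\mathcal T$ is *feasible* if for every finite $\mathcal T_0\subset\mathcal T$ and every $\eta>0$ there is an integer $\ell$ with the following property:

> For every $m$ there is a kernel $\kappa$ whose support lies beyond $m$ and has at most $\ell$ elements, and which satisfies $\kappa(T)\le\eta$ for all $T\in\mathcal T_0$.

The independence of $\ell$ from $m$ is what will limit the total cost to one order. An increasing union of feasible families is feasible.

**Lemma 4.2.** *Let $\mathcal T$ be a countable feasible family on $\Omega_I$, and let $(A_d)_{d\in D}$ be events in $\Omega_I$. There is an event $A\subset\Omega_I\times[0,1)$ such that $\mathcal T$, together with the test $(A_d\mathbin\triangle A)_{d\in D}$, is feasible on $\Omega_I\times[0,1)$.*

*Proof.* Enumerate $\mathcal T$ as $T^1,T^2,\dots$, adding tests made of empty events if necessary. Choose integers $\ell_q$ and kernels $\kappa^{q,m}$, with supports beyond $m$ of size at most $\ell_q$, such that $\kappa^{q,m}(T^j)\le1/q$ for $j\le q$.

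For a kernel $\kappa$, put $h(\kappa)=\sum_d\kappa_d1_{A_d}$, a function with values in $[0,1]$. In $L^2(\Omega_I)$, let $g_q$ be a weak cluster point of $(h(\kappa^{q,m}))_m$, and let $g$ be a weak cluster point of $(g_q)$. Define
$$A=\{(z,r):r<g(z)\}.$$

Fix $p$. By Lemma 2.2 there are $q_1,\dots,q_p\ge p$ with $\|g-\frac1p\sum g_{q_i}\|_2\le2/\sqrt p$. Put $\ell=p\sum_i\ell_{q_i}$.

Now let $m$ be given. By Lemma 2.2 again, each $g_{q_i}$ is within $2/\sqrt p$ of an average of $p$ functions $h(\kappa^{q_i,m'})$ with $m'\ge m$. Let $\kappa$ be the average of the resulting $p^2$ kernels, and put $h=h(\kappa)$. The support of $\kappa$ lies beyond $m$ and has at most $\ell$ elements. Moreover,
$$\kappa(T^j)\le1/p\quad(j\le p),\qquad\|h-g\|_1\le4/\sqrt p.$$
Define
$$\kappa'_d(z,r)=\begin{cases}\kappa_d(z)1_{A_d}(z)/h(z),& r<h(z),\\[2pt] \kappa_d(z)(1-1_{A_d}(z))/(1-h(z)),& r\ge h(z).\end{cases}$$
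Then $\sum_d\kappa'_d=1$ and $\int\kappa'_d(z,r)\,dr=\kappa_d(z)$. So $\kappa'$ is a kernel with the same support as $\kappa$, and $\kappa'(T^j)=\kappa(T^j)$. It fails the new test only when $r$ lies between $g(z)$ and $h(z)$, so its value on that test is $\|h-g\|_1$. Since $p$ is arbitrary, the lemma follows. □

**Lemma 4.3.** *Let $\mathcal T$ be a countable feasible family on $\Omega_I$, and let $m\in\mathbb N$. There are kernels $\kappa^i$, with successive supports in $\mathcal S_1$ beyond $m$, and measurable maps $N_i:\Omega_I\times[0,1)\to D$ such that $N_i(z,\cdot)$ has law $(\kappa^i_d(z))_d$. For almost every $(z,r)$, the sequence $(N_i(z,r))$ is a block sequence which passes $\mathcal T$ at $z$.*

*Proof.* Apply feasibility to the first $i$ tests with $\eta=2^{-i}$. Take the support beyond $m$, beyond the corresponding $\ell$, and after the preceding support. It then belongs to $\mathcal S_1$. Define $N_i(z,\cdot)$ by cutting $[0,1)$ into intervals of lengths $\kappa^i_d(z)$. The event $\{z\in T_{N_i}\}$ has probability $\kappa^i(T)$, so the Borel–Cantelli lemma applies. □

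**Theorem 4.4.** *Let $\mathcal T$ be a countable feasible family on $\Omega_I$. Let $w_d:\Omega_I\to E$, $d\in D$, be measurable, with $\|w_d(\omega,\theta)\|\le\varphi_d(\omega)$ for a uniformly integrable family $(\varphi_d)$. Suppose that, for almost every $z$, each block sequence $(d_i)$ in $D$ that passes $\mathcal T$ at $z$ satisfies*
$$\inf\Big\{\Big\|\sum_ia(i)w_{d_i}(z)\Big\|:\ a\text{ of order }\xi\Big\}=0.\tag{4.1}$$
*Then, for all $\varepsilon>0$ and $m$, there is a kernel $\kappa$ on $\Omega_I$, with support in $\mathcal S_\xi[\mathcal S_1]$ beyond $m$, such that $\mathbf E\|\sum_d\kappa_dw_d\|\le3\varepsilon$.*

*Proof. Step 1. Adding tests.* Let $\mathcal H_0(z)$ be the family of finite sets $s\subset D$ for which some $x^*\in B^*$ satisfies $\langle x^*,w_d(z)\rangle>\varepsilon$ for all $d\in s$. This family is hereditary. It is measurable because $x^*$ may be restricted to a countable weak\* dense set.

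We define random families $\mathcal H_\alpha$ for $\alpha\le\omega_0^\xi$, enlarging the product space and the family of tests as we go. At limit ordinals take intersections. Given $\mathcal H_\alpha$, consider the finite sets $s\subset D$ one after another. For each, apply Lemma 4.2 to the events
$$A_d=\{s\cup\{d\}\in\mathcal H_\alpha\},$$
and declare that $s\in\mathcal H_{\alpha+1}$ exactly on the resulting event $A$.

There are only countably many steps. We end with a countable feasible family $\mathcal T'\supset\mathcal T$ on a countable product $\Omega_J$.

*Step 2. Sampling.* Apply Lemma 4.3 to $\mathcal T'$ and $m$. Write $N(t)=\{N_i:i\in t\}$, and consider the random hereditary family
$$\mathcal G=\{t:N(t)\in\mathcal H_0\}.$$
Fix a point $(z,r)$ at which $(N_i)$ is a block sequence passing $\mathcal T'$ and at which the hypothesis of the theorem holds. For every $s$ and every $\alpha<\omega_0^\xi$, the tests of Step 1 give
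$$s\in\mathcal H_{\alpha+1}\iff s\cup\{N_i\}\in\mathcal H_\alpha$$
as soon as $i$ is large enough. By induction, $\mathcal G^{(\alpha)}=\{t:N(t)\in\mathcal H_\alpha\}$ for $\alpha\le\omega_0^\xi$. In particular, for $\alpha<\omega_0^\xi$,
$$t\in\mathcal G^{(\alpha+1)}\ \Longrightarrow\ t\cup\{i\}\in\mathcal G^{(\alpha)}\text{ for all large }i.\tag{4.2}$$

*Step 3. At such a point, $\mathcal G^{(\omega_0^\xi)}$ is empty.* Suppose not. We choose $l_1<l_2<\cdots$ so that
$$\{l_i:i\in t\}\in\mathcal G^{(\rho(t))}\quad\text{for all }t\in\mathcal S_\xi.$$
This holds for $t=\emptyset$. Once $l_1,\dots,l_{j-1}$ are chosen, only the finitely many sets with $\max t=j$ impose new conditions. By (2.1) and (4.2), each of them holds for all large $l_j$.

The block sequence $d_i=N_{l_i}$ passes $\mathcal T$. By the definition of $\mathcal H_0$, every combination of order $\xi$ of $(w_{d_i}(z))$ has norm greater than $\varepsilon$. This contradicts (4.1).

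*Step 4. Averaging.* Choose $C>0$ with $\sup_d\int(\varphi_d-C)^+d\mu\le\varepsilon$. Lemma 4.1 gives a weight $a$ of order $\xi$ with $\mathbf E\,a[\mathcal G]\le\varepsilon/C$. For any $x^*\in B^*$, the set $\{i\in\operatorname{supp}a:\langle x^*,w_{N_i}\rangle>\varepsilon\}$ belongs to $\mathcal G$. Therefore
$$\Big\|\sum_ia(i)w_{N_i}\Big\|\le\varepsilon+C\,a[\mathcal G]+\sum_ia(i)(\varphi_{N_i}-C)^+.$$
Each $N_i$ is independent of $\omega$, by the definition of a kernel. Hence the right side has expectation at most $3\varepsilon$.

Let $\kappa$ be obtained from $\sum_ia(i)\kappa^i$ by integrating out the coordinates in $J\setminus I$. Then $\sum_d\kappa_dw_d$ is the conditional expectation of $\sum_ia(i)w_{N_i}$ given $\Omega_I$, and the required estimate follows. The support of $\kappa$ is the union of the supports of the $\kappa^i$ with $i\in\operatorname{supp}a$. The $i$-th support lies beyond $i$, so this union belongs to $\mathcal S_\xi[\mathcal S_1]$. □

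## 5. Mazur convergence of order $1+\xi$ in $L^1_E(\mu)$ and $\mathcal L^1_{cwk(E)}(\mu)$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a uniformly integrable real sequence $g=(g_n)$, let $g_\infty$ be its weak limit along $\mathcal U$ in $L^1_{\mathbb R}(\mu)$. Given a countable collection $\mathcal C$ of such sequences, call a block sequence $(d_i)$ *$\mathcal C$-regular at $\omega$* if
$$d_i\cdot g(\omega)\to g_\infty(\omega)\quad\text{for all }g\in\mathcal C.$$

**Proposition 5.1.** *Let $(u_n)$ be uniformly integrable in $L^1_E(\mu)$, and let $\mathcal C$ be as above. Suppose that, for almost every $\omega$ and every block sequence $(d_i)$ which is $\mathcal C$-regular at $\omega$, the sequence $(d_i\cdot u(\omega))_i$ has combinations of order $\xi$ of arbitrarily small norm. Then $\inf\|b\cdot u\|_1=0$, the infimum being over the weights $b$ with support in $\mathcal S_\xi[\mathcal S_1]$.*

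*Proof.* Let $D$ be the set of rational weights, and let $I=\emptyset$, so that kernels are constant. Consider the tests
$$T_d^{g,q}=\{|d\cdot g-g_\infty|>1/q\},\qquad g\in\mathcal C,\ q\in\mathbb N.$$

To check feasibility, take $g^1,\dots,g^p\in\mathcal C$ and $\eta>0$. Truncate all the $g^j_n$ at a level $C$ which changes each of them by at most $\eta$ in $L^1$. Their weak limits along $\mathcal U$ also change by at most $\eta$. The truncated $p$-tuples have norm at most $C\sqrt p$ in $(L^2)^p$, and their limit lies in the closed convex hull of every tail. Let $\ell\ge4C^2p/\eta^2$. By Lemma 2.2, beyond every $m$ there is an average $d$ of $\ell$ Dirac weights such that
$$\|d\cdot g^j-g^j_\infty\|_1\le3\eta\qquad(j\le p).$$
Feasibility follows from Markov's inequality, using the kernel concentrated at $d$.

Now apply Theorem 4.4 with $w_d=d\cdot u$ and $\varphi_d=\sum_nd(n)\|u_n\|$, and put $b=\sum_d\kappa_dd$. □

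The next lemma reduces weak convergence to countably many scalar conditions. The transfinite derivation of random subsets of $B^*$ used in its proof is an idea of Talagrand [21].

**Lemma 5.2.** *Let $(u_n)$ be weakly null in $L^1_E(\mu)$. There is a countable collection $\mathcal C$ such that, for almost every $\omega$, we have $d_i\cdot u(\omega)\to0$ weakly whenever $(d_i)$ is $\mathcal C$-regular at $\omega$.*

*Proof.* The sequence $(u_n)$ is uniformly integrable [11, IV.2]. Give $B^*$ the weak\* topology, a compatible metric $\varrho$ and a countable base $(V_p)$. Fix $\varepsilon>0$.

*Step 1.* For $K\in\mathcal F\otimes\mathcal B(B^*)$ with closed sections, put
$$g_n^{K,p}(\omega)=\sup\{\langle x^*,u_n(\omega)\rangle:x^*\in K(\omega)\cap V_p\},$$
with value $0$ if the intersection is empty. These functions are measurable by the projection theorem [9, Chapter III], and they are dominated by $\|u_n\|$. Put
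$$K^\sharp=K\setminus\bigcup_p\big(\{g_\infty^{K,p}\le\varepsilon\}\times V_p\big).$$
Starting from $K_0=\Omega\times B^*$, define $K_{\alpha+1}=K_\alpha^\sharp$, and take intersections at countable limit ordinals. For each $p$, the numbers $\mu\{K_\alpha\cap V_p\ne\emptyset\}$ decrease with $\alpha$, so they all stabilize at some countable $\alpha$. For $K=K_\alpha$ we then have $K^\sharp(\omega)=K(\omega)$ almost everywhere.

*Step 2. The set $A=\{\omega:K(\omega)\ne\emptyset\}$ is negligible.* Suppose not. The classes of measurable selections of $K$ over $A$ form a nonempty complete metric space for $\int_A\varrho(h,h')\,d\mu$. On this space the functions
$$\Phi_n(h)=\int_A\langle h,u_n\rangle\,d\mu$$
are continuous and tend to $0$ pointwise. By Baire's theorem there are $h_0$, $r>0$ and $m$ such that $\Phi_n\le\varepsilon\mu(A)/2$ on the ball of radius $r$ about $h_0$, for all $n\ge m$.

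Partition $A$ into finitely many measurable sets $A_p$ such that $h_0\in V_p$ on $A_p$ and $V_p$ has diameter less than $r$. Every selection with $h\in V_p$ on each $A_p$ lies in that ball. Selecting almost maximizing points measurably [9, Chapter III], we obtain
$$\sum_p\int_{A_p}g_n^{K,p}\,d\mu\le\varepsilon\mu(A)/2\qquad(n\ge m).$$
The same inequality holds for $g_\infty^{K,p}$. But $K\cap V_p$ is nonempty on $A_p$ and $K^\sharp=K$, so $g_\infty^{K,p}>\varepsilon$ almost everywhere on $A_p$. This is a contradiction.

*Step 3.* For almost every $\omega$, each $x^*\in B^*$ is therefore removed at some stage $\beta<\alpha$. That is, $x^*\in K_\beta(\omega)\cap V_p$ and $g_\infty^{K_\beta,p}(\omega)\le\varepsilon$ for some $p$. If $(d_i)$ is regular at $\omega$ for all the sequences $g^{K_\beta,p}$ with $\beta<\alpha$, then
$$\limsup_i\langle x^*,d_i\cdot u(\omega)\rangle\le\varepsilon.$$
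Let $\mathcal C$ consist of these sequences, for $\varepsilon=1,\frac12,\frac13,\dots$ □

**Theorem 5.3.** *If $E$ has $(M_\xi)$, then $L^1_E(\mu)$ has $(M_{1+\xi})$. In particular, for infinite $\xi$, the space $E$ has $(M_\xi)$ if and only if $L^1_E(\mu)$ does.*

*Proof.* Let $(u_n)$ be weakly null. Apply Lemma 5.2 to the subsequence $(u_{m_j})$ given by (2.2). Property $(M_\xi)$ supplies the hypothesis of Proposition 5.1. By (2.2), the resulting combinations have order $1+\xi$ with respect to $(u_n)$.

For the last assertion, $1+\xi=\xi$ when $\xi$ is infinite, and $E$ embeds in $L^1_E(\mu)$. □

**Corollary 5.4.** *If $E$ has $(M_\xi)$ and $1<p<\infty$, then $L^p_E(\mu)$ has $(M_{1+\xi})$.*

*Proof.* Let $(u_n)$ be weakly null in $L^p_E(\mu)$, with $\|u_n\|_p\le1$. Apply the Kadec–Pełczyński form of the biting lemma to $(\|u_n\|^p)$. Along a subsequence it gives $u_n=v_n+w_n$, where $(\|v_n\|^p)$ is uniformly integrable and the $w_n$ are restrictions of $u_n$ to disjoint sets.

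Then $\|w_n\|_1\to0$, so $(v_n)$ is weakly null in $L^1_E(\mu)$. Theorem 5.3 and Lemma 2.1 give repeated averages $b_n$ of order $1+\xi$ with $b_n\cdot v\to0$ in $L^1_E(\mu)$, and hence in $L^p_E(\mu)$ by Vitali's theorem. Finally, $\|b_n\cdot w\|_p^p\le(\max b_n)^{p-1}\to0$ by (R1). □

We now return to multifunctions.

**Theorem 5.5.** *Suppose that $E$ has $(M_\xi)$, and put $\zeta=1+\xi$. Let $(X_n)$ be a bounded sequence in $\mathcal L^1_{cwk(E)}(\mu)$ satisfying one of the following conditions:*

*(a) $(X_n)$ is tight;*

*(b) $E^*$ is separable, $E$ has the Radon–Nikodym property, and $\bigcup_n\int_AX_n\,d\mu$ is relatively weakly compact for each $A\in\mathcal F$.*

*Then there are $X_\infty\in\mathcal L^1_{cwk(E)}(\mu)$ and an infinite $N\subset\mathbb N$ such that, for every infinite $L\subset N$,*
$$X_\infty=\tau_L\text{-}\lim_n\ \zeta_n^L\cdot X\quad a.e.$$

*Proof. Step 1. Reduction.* The biting lemma (see [8, Section 2]) gives an infinite set $M$ and increasing sets $B_n$, with $\mu(B_n)\to1$, such that $(1_{B_n}X_n)_{n\in M}$ is uniformly integrable. At almost every point this sequence eventually agrees with $(X_n)_{n\in M}$.

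Condition (a) is clearly preserved. For (b), observe that when $n\ge p$,
$$\int_A1_{B_n}X_n\,d\mu\subset\int_{A\cap B_p}X_n\,d\mu+\varepsilon_pB,\qquad\text{where }\varepsilon_p\to0.$$
Now use Grothendieck's lemma: a set which lies within every positive distance of some weakly compact set is relatively weakly compact. We may thus assume that $(X_n)_{n\in M}$ is uniformly integrable.

*Step 2. Countably many sequences.* Let $(x_j^*)$ be dense in $B^*$, for the Mackey topology in case (a) and for the norm in case (b). Following [8], choose measurable selections $u_n^j$ of $X_n$ with
$$\langle x_j^*,u_n^j\rangle=\delta^*(x_j^*,X_n).$$
Each sequence $(u_n^j)_{n\in M}$ is relatively weakly compact in $L^1_E(\mu)$. In case (a) this holds because it is uniformly integrable and tight [4, Théorème 6]. In case (b) it is Dunford's theorem [11, IV.2.1].

In case (a), let $\Gamma_q$ witness tightness for $\varepsilon=1/q$, with $0\in\Gamma_q$, and put $\varphi_n^q=|X_n|1_{\{X_n\not\subset\Gamma_q\}}$. In case (b), put $\varphi_n^q=|X_n|$. After shrinking $M$, all the sequences $u^j$ and $\varphi^q$ converge weakly along $M$, to limits $u^j_\infty$ and $\varphi^q_\infty$. In case (a), uniform integrability gives $\int\varphi^q_\infty\,d\mu\to0$, so $\inf_q\varphi^q_\infty=0$ almost everywhere.

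By [8, Theorems 5.1 and 3.2], there is $X_\infty\in\mathcal L^1_{cwk(E)}(\mu)$ such that, for each $j$, some convex combinations of tails of $(\delta^*(x_j^*,X_n))_{n\in M}$ converge in measure to $\delta^*(x_j^*,X_\infty)$. Hence
$$\langle x_j^*,u^j_\infty\rangle=\delta^*(x_j^*,X_\infty)\quad a.e.\tag{5.1}$$

*Step 3. Averaging.* The space $L^1_E(\mu)$ has $(M_\zeta)$ and contains a copy of $L^1_{\mathbb R}(\mu)$. Let $N\subset M$ be given by Lemma 2.1 for all the sequences of Step 2. Fix an infinite $L\subset N$, and put $b_n=\zeta_n^L$. The errors are summable in $L^1$, so almost everywhere
$$\|b_n\cdot u^j-u^j_\infty\|\to0\quad\text{and}\quad b_n\cdot\varphi^q\to\varphi^q_\infty\qquad\text{for all }j,q.$$

Fix $\omega$ outside the exceptional sets, and put $C_n=b_n\cdot X(\omega)$ and $C=X_\infty(\omega)$. In case (a),
$$C_n\subset\Gamma_q(\omega)+(b_n\cdot\varphi^q(\omega))B\qquad\text{for all }q.$$
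So $\bigcup_nC_n$ is relatively weakly compact by Grothendieck's lemma, and the support functions of the $C_n$ are Mackey equicontinuous. In case (b), $(C_n)$ is bounded, and they are norm equicontinuous. By (5.1) they converge to $\delta^*(\cdot,C)$ at each $x_j^*$, hence everywhere.

Let $C'$ be the set of norm limits of sequences $x_n\in C_n$. It is a closed convex subset of $C$ and contains every $u^j_\infty(\omega)$. By (5.1), the Mackey continuous support functions of $C'$ and $C$ agree at every $x_j^*$. Thus $C'=C$, and $C_n\to C$ in $\tau_L$. □

**Comments.** (1) By Theorem 3.1 and the remark following it, $1+\xi$ cannot be replaced by $\xi$ in Theorems 5.3 and 5.5 for any finite $\xi$.

(2) When $\Omega$ is a single point and $\xi\ge1$, the proof of Theorem 5.5 works with $\zeta=\xi$. In $E_k$, therefore, order $k$ suffices for all bounded sequences of convex weakly compact sets, while bounded sequences of random sets require exactly order $k+1$.

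## 6. Applications: Hausdorff convergence and convex hulls

For a weak\* compact set $K\subset E^*$, let $s_\varepsilon K$ be what remains after removing all relatively weak\* open subsets of norm diameter at most $\varepsilon$. Iterate, taking intersections at limit ordinals. The Szlenk index satisfies $Sz(E)\le\gamma$ when $s_\varepsilon^\gamma B^*=\emptyset$ for every $\varepsilon>0$. The tree in part (a) below is of the kind used by Alspach, Judd and Odell [3] to compute this index.

**Theorem 6.1.** *Suppose that $E^*$ is separable.*

*(a) If $Sz(E)>\omega_0^\xi$, there are $c>0$ and polytopes $C_n\subset B$ converging to $\{0\}$ in $\tau_L$ such that $H(a\cdot C,\{0\})\ge c$ for every weight $a$ of order $\xi$.*

*(b) If $Sz(E)\le\omega_0^\xi$ and norm compact convex sets $C_n$ converge in $\tau_L$ to a norm compact convex set $C_\infty$, there are weights $a_n$ of order $\xi$ beyond $n$ with $H(a_n\cdot C,C_\infty)\to0$.*

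*(c) Suppose that $Sz(E)\le\omega_0^\xi$, that $(X_n)$ is uniformly integrable and converges weakly to $X_\infty$ in $\mathcal L^1_{cwk(E)}(\mu)$, and that all these multifunctions have norm compact values. Then there are weights $b_n$ of order $1+\xi$ beyond $n$ with $H(b_n\cdot X,X_\infty)\to0$ in mean and almost everywhere.*

*Proof.* (a) Choose $\varepsilon>0$ with $s_\varepsilon^{\omega_0^\xi}B^*\ne\emptyset$, and a norm dense sequence $(z_j^*)$ in $E^*$. For $t\in\mathcal S_\xi$ we construct $x_t^*\in s_\varepsilon^{\rho(t)}B^*$ and, if $t\ne\emptyset$, a vector $x_t\in B$, such that

- $\langle z_j^*,x_t\rangle=0$ for $j\le\max t$;
- $\langle x_t^*,x_s\rangle>\varepsilon/5$ for each nonempty initial segment $s$ of $t$, including $t$ itself.

Start with any $x_\emptyset^*\in s_\varepsilon^{\omega_0^\xi}B^*$. Suppose that $x_t^*$ is chosen and that $t'=t\cup\{n\}\in\mathcal S_\xi$, with $t<\{n\}$. By (2.1) there are $y_i^*\in s_\varepsilon^{\rho(t')}B^*$ such that $f_i=y_i^*-x_t^*$ is weak\* null and $\|f_i\|>\varepsilon/2$.

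Let $G$ be the span of $z_1^*,\dots,z_n^*,x_t^*$, and put $\delta=\limsup_i\operatorname{dist}(f_i,G)$. Along a subsequence, nearest points of $G$ to $f_i$ converge to some $g$. Weak\* lower semicontinuity of the norm gives $\|g\|\le\delta$, and therefore $\varepsilon/2\le2\delta$.

So for arbitrarily large $i$ there is $x\in B$, annihilated by $G$, with $\langle y_i^*,x\rangle>\varepsilon/5$. Take $i$ large enough that $y_i^*$ also satisfies the finitely many strict inequalities satisfied by $x_t^*$. Put $x_{t'}^*=y_i^*$ and $x_{t'}=x$.

Now let
$$C_n=co(\{0\}\cup\{x_t:\max t=n\}).$$
We have $0\in C_n\subset B$ and $\delta^*(z_j^*,C_n)=0$ for $n\ge j$. Hence $C_n\to\{0\}$ in $\tau_L$. If $a$ has support $t\in\mathcal S_\xi$, then $\delta^*(x_t^*,a\cdot C)>\varepsilon/5$.

(b) We prove the following statement. *If $(f_i)$ is a bounded, pointwise null sequence in $C(B^*)$ whose terms have a common Lipschitz constant $\Lambda>0$ for the norm, then it has combinations of order $\xi$ of arbitrarily small uniform norm.* Part (b) follows by applying it to the tails of $\delta^*(\cdot,C_i)-\delta^*(\cdot,C_\infty)$, the sets $C_i$ being uniformly bounded by the Banach–Steinhaus theorem.

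Let $\mathcal G$ consist of the finite sets $t$ that have a *witness*, that is, a point $x^*\in B^*$ with $|f_i(x^*)|\ge\varepsilon$ for all $i\in t$. Put $\eta=\varepsilon/(2\Lambda)$. We claim that each $t\in\mathcal G^{(\alpha)}$ has a witness in $s_\eta^\alpha B^*$.

At limit ordinals this follows from compactness. If $t\in\mathcal G^{(\alpha+1)}$, take witnesses $x_i^*\in s_\eta^\alpha B^*$ of $t\cup\{i\}$ for infinitely many $i$. Along a subsequence they converge weak\* to a witness $x^*$ of $t$. Since $f_i(x^*)\to0$, eventually $\|x_i^*-x^*\|>\eta$. Thus $x^*\in s_\eta^{\alpha+1}B^*$, and the claim is proved.

It follows that $\mathcal G^{(\omega_0^\xi)}$ is empty. Since
$$\|a\cdot f\|_\infty\le\varepsilon+a[\mathcal G]\sup_i\|f_i\|_\infty,$$
Lemma 4.1 gives the statement.

(c) The functions $u_n=\delta^*(\cdot,X_n)-\delta^*(\cdot,X_\infty)$ form a uniformly integrable sequence with values in the separable space $C(B^*)$, and $\|b\cdot u\|_\infty=H(b\cdot X,X_\infty)$. Pass to the subsequence given by (2.2).

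Let $\mathcal C$ consist of $(|X_n|)$ and the sequences $(\delta^*(z_j^*,X_n))$, with $(z_j^*)$ norm dense in $E^*$. If $(d_i)$ is $\mathcal C$-regular at $\omega$, the functions $d_i\cdot u(\omega)$ are uniformly bounded, have a common Lipschitz constant, and tend to $0$ pointwise. The statement proved in (b) therefore supplies the hypothesis of Proposition 5.1, with $C(B^*)$ in place of $E$. Applying this to each tail of $(X_n)$, we get weights $b_n$ of order $1+\xi$ beyond $n$ with $\int H(b_n\cdot X,X_\infty)\,d\mu\le2^{-n}$. □

**Remark.** Szlenk's separable reflexive spaces [20] have arbitrarily large countable index. They are built from $\ell^2$ by finite direct sums and $\ell^2$-sums, so they have the Banach–Saks property by Partington's theorem on $\ell^2$-sums [15]. In Banach–Saks spaces, then, order $2$ always suffices for $\tau_L$, while no single countable order suffices for the Hausdorff distance.

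Our last application uses Theorem 4.4 with a nonconvex set of values.

**Theorem 6.2.** *If $W\subset E$ is relatively weakly compact and has $(M_\xi)$, then $\overline{co}\,W$ has $(M_{1+\xi})$.*

*Proof.* Let $y_n\in\overline{co}\,W$ converge weakly to $y_\infty$. After a norm null perturbation, we may write $y_n=\int u_n\,d\mu$ with simple functions $u_n:\Omega=[0,1]\to W$. Pass to the subsequence given by (2.2).

Let $D$ be the set of Dirac weights, identified with $\mathbb N$. The empty family of tests is feasible. Take a sequence $(x_j^*)$ separating the points of $E$. For each $j\in\mathbb N$ and $q\in\mathbb Q$ in turn, apply Lemma 4.2 to $A_n=\{\langle x_j^*,u_n\rangle>q\}$. This gives events $A^{j,q}$ and a countable feasible family $\mathcal T$ on some $\Omega_I$.

If an increasing sequence $(n_i)$ passes $\mathcal T$ at $z=(\omega,\theta)$, then
$$\langle x_j^*,u_{n_i}(\omega)\rangle\to\sup\{q:z\in A^{j,q}\}\qquad\text{for all }j.$$
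By weak compactness, $u_{n_i}(\omega)$ converges weakly to a point $v(z)$ depending only on $z$. By Lemma 4.3, such sequences exist for almost every $z$. The bounded function $v$ is measurable, because each $\langle x_j^*,v\rangle$ is measurable and $(x_j^*)$ generates the Borel $\sigma$-algebra of $E$.

Property $(M_\xi)$ of $W$ gives (4.1) for $w_n=u_n-v$. Take the kernel $\kappa$ provided by Theorem 4.4. Since $u_n$ depends only on $\omega$, we have $\mathbf E(\kappa_nu_n)=\lambda_ny_n$. Hence
$$\|\lambda\cdot y-\mathbf Ev\|\le3\varepsilon,$$
where $\lambda$ has support in $\mathcal S_\xi[\mathcal S_1]$ beyond $m$. Letting $m\to\infty$ and $\varepsilon\to0$ shows that $\mathbf Ev=y_\infty$, and (2.2) completes the proof. □

**Remark.** For $\xi=1$ the conclusion is best possible, since [13] contains a Banach–Saks set whose convex hull is not Banach–Saks. For infinite $\xi$, Theorem 6.2 is a Krein–Šmulian theorem for $(M_\xi)$. We do not claim that the extra order in Theorems 6.1(c) and 6.2 is needed for every finite $\xi$.
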